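\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Vector-valued Lipschitz neural networks are dense\\ if and only if linear maps extend}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For given norms on $\R^d$ and $\R^n$, let $\lambda$ be the least factor lost when linear maps into $\R^n$ are extended from subspaces of $\R^d$. We prove that $L$-Lipschitz neural networks approximate all $1$-Lipschitz maps on all bounded sets if and only if $L\ge\lambda$. Above this threshold, the width that one layer ReLU networks need for accuracy $\eps$ is $\eps^{-d}$, as without the constraint. At the threshold, for Euclidean norms and $d,n\ge2$, it is $\eps^{-d-1}$. Both orders are sharp up to logarithms.
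\end{abstract}

\section{Introduction and main results}

Let $X=(\R^d,\|\cdot\|_X)$ and $Y=(\R^n,\|\cdot\|_Y)$ be normed spaces. For $K\subset X$ and a map $f$ from $K$ to $Y$, we write $\|f\|_{\infty,K}=\sup_{x\in K}\|f(x)\|_Y$ and denote the Lipschitz constant of $f$ on $K$ by $\Lip_K(f)$. Given an activation function $\varphi$, the set $\NN^m$ of one layer networks of width $m$ consists of the maps
\[
g(x)=b+\sum_{i=1}^m a_i\,\varphi(w_i\cdot x+c_i),\qquad a_i,b\in\R^n,\quad w_i\in\R^d,\quad c_i\in\R .
\]
Let $B_R$ be the closed Euclidean ball of radius $R$ around $0\in\R^d$. For $\eps,L>0$, we define $m(\eps,L)\in\mathbb N\cup\{\infty\}$ as the least $m$ such that, for every nonempty $K\subset B_1$ and every $f:K\to Y$ with $\Lip_K(f)\le1$, some $g\in\NN^m$ satisfies
\[
\Lip_K(g)\le L\qquad\text{and}\qquad\|f-g\|_{\infty,K}\le\eps .
\]
In particular, one width has to serve all finite data sets in $B_1$, regardless of their size.

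Eckstein \cite{eckstein} proved that for $n=1$, any input norm and any bounded $K$, the networks with $\Lip_K(g)\le1$ are dense in the $1$-Lipschitz functions on $K$. His proof begins by extending the target to $\R^d$ with the same Lipschitz constant, and it gives no explicit bound on the width. For several outputs, universality is known when $Y$ carries the maximum norm, where the coordinates can be treated separately \cite{anil}, and when both norms are Euclidean (see \cite{murari} and the references there). In the latter case Kirszbraun's theorem \cite{kirszbraun} supplies the extension. Such extensions rarely exist: if $d,n\ge2$ and $Y$ is strictly convex, they exist for all targets only when both norms come from inner products \cite[Chapter 2]{BL}.

We show that density is decided by a linear problem. Let $\lambda=\lambda(X,Y)\ge1$ be the least number such that every linear map $A$ from a subspace of $X$ to $Y$ has a linear extension to $X$ of operator norm at most $\lambda\|A\|$. In the statements below, the constants $c,C>0$ depend only on $X$ and $Y$, the constant $C_L$ also depends on $L$, and the explicit bounds hold for all sufficiently small $\eps$.

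\begin{theorem}\label{thm:main}
Suppose that $\varphi$ is the ReLU or a non-polynomial $C^1$ function.
\begin{itemize}
\item[(i)] If $L\ge\lambda$, then $m(\eps,L)<\infty$ for every $\eps>0$. For the ReLU,
\[m(\eps,\lambda)\le\exp\big(C\eps^{-4}\log(1/\eps)\big).\]
\item[(ii)] If $L>\lambda$ and $\varphi$ is the ReLU, then
\[
c\,\eps^{-d}/\log(1/\eps)\le m(\eps,L)\le C_L\,\eps^{-d}\sqrt{\log(1/\eps)} .
\]
\item[(iii)] If $L<\lambda$, there are a compact connected set $K\subset B_1$, a $1$-Lipschitz map $f:K\to Y$ and $\eps_0>0$ such that $\|f-g\|_{\infty,K}>\eps_0$ for every network $g$, of any width and depth, with $\Lip_K(g)\le L$. For the ReLU, $m(\eps_0,L)$ is infinite even if only finite sets $K$ are admitted.
\end{itemize}
In particular, $1$-Lipschitz networks are dense in the $1$-Lipschitz maps on every bounded set if and only if $\lambda(X,Y)=1$.
\end{theorem}

By the Hahn--Banach theorem, $\lambda=1$ if $n=1$, if $Y=\ell_\infty^n$, or if $d\le2$. By orthogonal projection, $\lambda=1$ if $X$ is Euclidean, whatever the output norm. Kakutani's theorem \cite{kakutani} shows that for $d\ge3$ no other input space has $\lambda=1$ for all $Y$.

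Density fails for a common choice in robust classification, namely $X=\ell_\infty^d$ and $Y=\ell_2^n$ with $d\ge3$ and $n\ge2$. Indeed, let $V\subset\ell_\infty^3$ be the plane $x_1+x_2+x_3=0$, and let $A:V\to Y$ be $1/\sqrt2$ times a Euclidean isometry. Then $\|A\|=1$. Any linear extension maps the three unit vectors $(1,1,1)-2e_i$ to an equilateral triangle of side $2$, so $\lambda\ge2/\sqrt3$. The loss can also grow with the dimensions. The theorems of Kashin, Grothendieck and Kadets--Snobar (see \cite{TJ}) show that $\lambda(\ell_1^d,\ell_2^n)$ is of order $\min\{d,n\}^{1/2}$.

Without a Lipschitz constraint, the required ReLU width is $\eps^{-d}$ up to a logarithm (see \cite{MSX} and the references there). By (ii), a constraint above the threshold does not change this exponent. Our second result shows that a constraint at the threshold does, and it describes the whole transition in the Euclidean case, where $\lambda=1$.

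\begin{theorem}\label{thm:width}
Let $\varphi$ be the ReLU, $X=\ell_2^d$ and $Y=\ell_2^n$ with $d,n\ge2$. Then, uniformly in $\delta\in[0,1]$,
\[
\frac{c}{\log^{2d+7}(1/\eps)}\cdot\frac{\eps^{-d}}{\eps+\delta}\;\le\;m(\eps,1+\delta)\;\le\;C\sqrt{\log(1/\eps)}\cdot\frac{\eps^{-d}}{\eps+\delta}.
\]
The lower bound already holds for $K=B_1$. In particular, $m(\eps,1)=\eps^{-d-1+o(1)}$.
\end{theorem}

The closest quantitative results that we know are upper bounds for deep networks. For scalar targets on a cube, Hong and Kratsios \cite{HK} preserve the Lipschitz constant with width $O(\eps^{-d})$ and depth $O(\log d)$. For Euclidean vector-valued targets, Murari, Furuya and Sch\"onlieb \cite{murari} use width and depth $O(\eps^{-d-2})$ under layerwise constraints. Our lower bound needs two outputs, so it does not determine the exponent for $n=1$. We also do not know whether the bound in Theorem \ref{thm:main}(i) can be made polynomial for all norms.

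The main step towards Theorem \ref{thm:main} is to smooth a Lipschitz map on an arbitrary compact set. For sets with regular boundary and for $C^1$ submanifolds, smoothing with almost no loss is due to Perneck\'a and Smith \cite{PS} and to Smith and Talimdjioski \cite{ST}. Our construction uses an averaging estimate in the spirit of Begun \cite{begun}, a correction reminiscent of the width functions in \cite{ACP}, and Blackwell's approachability argument \cite{blackwell}, which we run over a sequence of scales. In part (iii) we average derivatives to obtain a linear extension, as in \cite[Section 1]{ST}, and we use the logarithmic cutoffs of \cite{GK}. The lower bound in Theorem \ref{thm:width} starts from the positivity of the Jacobian of a monotone map (see \cite{AA}). The upper bounds combine a discretization of directions as in \cite{petrushev} with stratified sampling as in \cite{makovoz}.

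\section{Proof of Theorem \ref{thm:main}}

Subsection \ref{sub:smooth} contains the smoothing result. Subsection \ref{sub:nets} derives (i) and (ii) from it, and Subsection \ref{sub:counter} proves (iii).

\subsection{Conventions and simplifications}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\langle\cdot,\cdot\rangle$ for the corresponding inner product on $\R^{n\times d}$. The operator norm from $X$ to $Y$ is $\|\cdot\|$. The constants $c,C$ may change from line to line. They never depend on $K$ or $f$.

For the upper bounds we may assume that $K$ is compact, since $f$ extends to the closure. We may also assume that $f$ vanishes at a point of $K$, since constants can be added to networks. Extending each coordinate of $f$ separately gives a map $F:\R^d\to\R^n$ with $F=f$ on $K$ and $\Lip_{\R^d}(F)\le C$. We put
\[
\mathcal A=\{A\in\R^{n\times d}:\|A\|\le\lambda\},\qquad H(\sigma)=\max_{A\in\mathcal A}\langle A,\sigma\rangle .
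\]
The function $H$ is nonnegative, positively homogeneous and $C$-Lipschitz. Throughout this section, $\eta>0$ is smaller than a constant depending only on $X$ and $Y$.

\subsection{Proof of Theorem \ref{thm:main}: first part}\label{sub:smooth}

\begin{proposition}\label{prop:smooth}
There is $M\le\exp(C\eta^{-4}\log(1/\eta))$ with the following property. For every compact $K\subset X$, every $1$-Lipschitz $f:K\to Y$ and every $r>0$, there is a smooth map $g:\R^d\to\R^n$ with
\[
|g-f|\le r\ \text{ on }K,\qquad \Lip_K(g)\le\lambda+C\eta,\qquad |Dg|\le M\ \text{ and }\ |D^2g|\le M/r\ \text{ on }\R^d .
\]
\end{proposition}

We want $Dg(x)$ to be close to $\mathcal A$ for $x\in K$. We first enforce just one of the linear inequalities that define $\mathcal A$.

\begin{lemma}\label{lem:one}
For every $\sigma\in\R^{n\times d}$ and $r>0$ there is a smooth map $g$ with
\begin{equation}\label{eq:bounds}
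|g-F|\le r,\qquad|Dg|\le C/\eta,\qquad|D^2g|\le C/(\eta^3r)\qquad\text{on }\R^d,
\end{equation}
such that $\langle Dg(x),\sigma\rangle\le H(\sigma)+C\eta|\sigma|$ for all $x\in K$.
\end{lemma}

\begin{proof}
We may assume $|\sigma|=1$. Take a singular value decomposition $\sigma=\sum_is_ia_iv_i^{\top}$. Let $\sigma'$ be the sum of the terms with $s_i\ge\eta$, and let $V\ne\{0\}$ be the span of the corresponding $v_i$. Then $|\sigma-\sigma'|\le C\eta$, and $\langle A,\sigma'\rangle$ depends only on $A|_V$. For $v\in V$, the vector $y(v)=\sum_{s_i\ge\eta}s_i^{-1}(v\cdot v_i)a_i$ satisfies
\[
\sigma^\top y(v)=v,\qquad|y(v)|\le|v|/\eta .
\]
Set $t=c\eta r$. Let $\tilde F$ and $\psi$ be the standard mollifications, at radius $\eta t$, of $F$ and of $\min\{\dist(\cdot,K),t\}$, where the distance is Euclidean. Let $B_V$ and $S_V$ be the Euclidean unit ball and unit sphere of $V$. Using uniform averages, define
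\[
G(x)=\avg_{v\in B_V}\tilde F(x+tv),\qquad
P(x)=\avg_{v\in S_V}\;y(v)\int_0^1\psi(x+\rho tv)\,d\rho,
\]
and $\Delta(x)=t^{-1}\avg_{v\in S_V}\dist(x+tv,K)$. Fix $x\in K$, so that $0\le\Delta(x)\le1$. We show that $G$ violates the desired inequality by at most a multiple of $\Delta(x)$, and that $P$ compensates for this.

Comparing $p,p'\in\R^d$ with nearest points of $K$ gives
\begin{equation}\label{eq:almost}
\|\tilde F(p)-\tilde F(p')\|_Y\le\|p-p'\|_X+C\big(\dist(p,K)+\dist(p',K)+\eta t\big).
\end{equation}
Let $u\in S_V$. For $v_0\in B_V\cap u^\perp$, let $v_\pm=v_0\pm(1-|v_0|^2)^{1/2}u$ be the endpoints of the chord through $v_0$ in direction $u$. Integration along these chords yields
\[
DG(x)u=\frac1{t\operatorname{vol}(B_V)}\int_{B_V\cap u^\perp}\big(\tilde F(x+tv_+)-\tilde F(x+tv_-)\big)\,dv_0 .
\]
(If $\dim V=1$, there is a single chord.) The chord lengths integrate to $\operatorname{vol}(B_V)$, and the images of $dv_0$ under $v_0\mapsto v_\pm$ are dominated by the surface measure of $S_V$. Hence \eqref{eq:almost} shows that $DG(x)|_V$ has operator norm at most $1+C(\Delta(x)+\eta)$. It therefore has a linear extension $A$ with $\|A\|\le\lambda(1+C(\Delta(x)+\eta))$. Since $\langle DG(x),\sigma'\rangle=\langle A,\sigma'\rangle$ and $|DG(x)|,|A|\le C$, we get
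\[
\langle DG(x),\sigma\rangle\le\langle A,\sigma\rangle+C\eta\le H(\sigma)+C_1(\Delta(x)+\eta)
\]
for a constant $C_1$ depending only on $X$ and $Y$. On the other hand, $\sigma^\top y(v)=v$ implies
\[
\langle DP(x),\sigma\rangle=\avg_{v\in S_V}\int_0^1v\cdot\nabla\psi(x+\rho tv)\,d\rho
=\avg_{v\in S_V}\frac{\psi(x+tv)-\psi(x)}t\ge\Delta(x)-2\eta .
\]
So $g=G-C_1P$ satisfies the required inequality. The definitions give $|g-F|\le Ct/\eta$, $|Dg|\le C/\eta$ and $|D^2g|\le C/(\eta^2t)$ on $\R^d$. This is \eqref{eq:bounds} if $c$ is small enough.
\end{proof}

Next we let the matrix vary slowly with the point.

\begin{lemma}\label{lem:field}
Let $r>0$ and let $\sigma:\R^d\to\R^{n\times d}$ satisfy $|\sigma(x)-\sigma(x')|\le(\eta/r)|x-x'|$. Then there is a smooth map $g$ satisfying \eqref{eq:bounds}, with a larger $C$, such that
\[
\langle Dg(x),\sigma(x)\rangle\le H(\sigma(x))+C\eta|\sigma(x)|+C/\eta\qquad\text{for all }x\in K .
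\]
\end{lemma}

\begin{proof}
Let $(\chi_j)$ be a smooth partition of unity associated with a grid $(x_j)$ of mesh $r/\eta$. Thus the supports have bounded overlap, $\chi_j$ is supported within distance $Cr/\eta$ of $x_j$, and $|D^k\chi_j|\le C(\eta/r)^k$ for $k=1,2$. Let $g_j$ be given by Lemma \ref{lem:one} for $\sigma(x_j)$ and $r$, and put $g=\sum_j\chi_jg_j$. As $\sum_j\nabla\chi_j=0$,
\[
\Big|Dg-\sum_j\chi_jDg_j\Big|=\Big|\sum_j(g_j-F)\nabla\chi_j^\top\Big|\le C\eta .
\]
Using $\sum_jD^2\chi_j=0$ in the same way, we obtain \eqref{eq:bounds}. On the support of $\chi_j$ we have $|\sigma(x)-\sigma(x_j)|\le C$. Replacing $\sigma(x_j)$ by $\sigma(x)$ in the inequality of Lemma \ref{lem:one} therefore costs at most $C/\eta$. Summing with the weights $\chi_j(x)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:smooth}]
Put $J=\lceil\eta^{-4}\rceil$ and $r_k=\eta^{5(k-1)}r$. We construct maps $g_1,\dots,g_J$ such that $g_k$ satisfies \eqref{eq:bounds} with $r_k$ in place of $r$.

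Start with $\sigma_0=A_0=0$. Once $g_1,\dots,g_k$ are given, let $S_k=\sum_{j\le k}Dg_j$. Let $kA_k(x)$ be the Euclidean projection of $S_k(x)$ onto the convex set $k\mathcal A$, and set $\sigma_k=S_k-kA_k$. By the characterization of the projection,
\[
\langle A_k(x),\sigma_k(x)\rangle=H(\sigma_k(x)).
\]
The identity minus the projection is $1$-Lipschitz. So the Euclidean Lipschitz constant of $\sigma_k$ is at most $\sum_{j\le k}C/(\eta^3r_j)\le\eta/r_{k+1}$. We let $g_{k+1}$ be the map given by Lemma \ref{lem:field} for $\sigma_k$ and $r_{k+1}$.

Since $(k+1)A_k\in(k+1)\mathcal A$, at every point of $K$ we have
\[
|\sigma_{k+1}|^2\le|\sigma_k+Dg_{k+1}-A_k|^2\le|\sigma_k|^2+C\eta|\sigma_k|+C\eta^{-2}.
\]
For $\alpha,\beta\ge0$, the numbers $u_k=\alpha k+\beta\sqrt k$ satisfy $u_{k+1}^2\ge u_k^2+2\alpha u_k+\beta^2$. Induction therefore gives
\begin{equation}\label{eq:blackwell}
|\sigma_k|\le C\big(\eta k+\sqrt k/\eta\big)\le C\eta J\qquad\text{on }K,\text{ for }0\le k\le J .
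\end{equation}

Let $g=J^{-1}\sum_{k\le J}g_k$. All assertions except the Lipschitz bound follow from \eqref{eq:bounds}, with $M=C\eta^{-5J}$. Take distinct $x,x'\in K$ and put $\ell=|x-x'|$. Let $k\in\{0,\dots,J\}$ be the number of indices $j\le J$ with $\ell\le\eta^4r_j$. We distinguish three ranges of indices $j\le J$.
\begin{itemize}
\item For $j\le k$, Taylor's formula gives $|g_j(x')-g_j(x)-Dg_j(x)(x'-x)|\le C\eta\ell$. Moreover, $\|S_k(x)\|\le k\lambda+C\eta J$ by \eqref{eq:blackwell}.
\item For $j=k+1$ we use $|g_j(x')-g_j(x)|\le C\ell/\eta$.
\item For $j\ge k+2$ we have $r_j\le\eta^5r_{k+1}<\eta\ell$. Since $g_j$ is within $r_j$ of $f$ on $K$, it follows that $\|g_j(x')-g_j(x)\|_Y\le\|x'-x\|_X+C\eta\ell$.
\end{itemize}
Adding these estimates and using $\lambda\ge1$, we conclude that
\[
\frac{\|g(x')-g(x)\|_Y}{\|x'-x\|_X}\le\frac{k\lambda+(J-k)+C\eta J+C/\eta}J\le\lambda+C\eta .\qedhere
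\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: second part}\label{sub:nets}

Let $K\subset B_1$ and $0<r\le\eta$, and take $g$ from Proposition \ref{prop:smooth}, with $M\ge1$. We claim that there is a network $\tilde g$, whose width is bounded independently of $K$ and $f$, such that
\begin{equation}\label{eq:tonet}
\|\tilde g-g\|_{\infty,B_1}\le Cr,\qquad\Lip_{B_1}(\tilde g-g)\le C\eta .
\end{equation}

Suppose first that $\varphi$ is $C^1$ and not a polynomial. By \cite[Theorem 4.1]{pinkus}, networks approximate every $C^1$ function together with its first derivatives, uniformly on compact sets. For fixed $r$ and $\eta$, the maps $g$ that can occur form a bounded subset of $C^2(B_1)$, hence a totally bounded subset of $C^1(B_1)$. Approximating the coordinates of the members of a finite $r$-net proves the claim.

For the ReLU, let $u=\zeta\,(g-g(0))$, where $\zeta$ is a fixed smooth function equal to $1$ on $B_1$ and supported in $B_2$. Then $|Du|\le CM$ and $|D^2u|\le CM/r$. Put $N=\lceil M/(\eta r)\rceil$. With the kernel $\kappa_N$ from the appendix,
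\[
|u*\kappa_N-u|\le Cr,\qquad|D(u*\kappa_N)-Du|\le C\eta .
\]
We apply Lemma \ref{lem:relu} with $\delta=\eta/M$ to the coordinates of $u/(CM)$. This gives \eqref{eq:tonet} with width at most
\begin{equation}\label{eq:count}
C(M/\eta)^{d+1}r^{-d}\sqrt{\log(M/(\eta r))}.
\end{equation}

In both cases, $\|\tilde g-f\|_{\infty,K}\le Cr$ and $\Lip_K(\tilde g)\le\lambda+C_2\eta$ for a constant $C_2$. For (i), choose $r=\eta=c\eps$ and multiply $\tilde g$ by $\lambda/(\lambda+C_2\eta)$. Since $|f|\le C$, this changes the error by at most $C\eta$. For the upper bound in (ii), fix $\eta\le(L-\lambda)/C_2$ and take $r=\min\{c\eps,\eta\}$. Both bounds on the width follow from \eqref{eq:count}.

The lower bound in (ii) is the standard one. Choose $c\eps^{-d}$ points of $B_1$ that are $4\eps$-separated in $X$, and a unit vector $y\in Y$. Every assignment of the values $\pm2\eps y$ to these points is $1$-Lipschitz. Composing the approximating networks with a norming functional of $y$, we see that scalar ReLU networks of width $m=m(\eps,L)$ shatter the points. Their VC dimension is at most $Cm\log(2m)$ by \cite{BHLM}. Thus, for every $L$,
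\begin{equation}\label{eq:vc}
m(\eps,L)\ge c\,\eps^{-d}/\log(1/\eps).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}: third part}\label{sub:counter}

Let $L<\lambda$. There are a subspace $V$, a linear map $A:V\to Y$ with $\|A\|=1$, and $L'>L$ such that every linear extension of $A$ has norm at least $L'$. Choose a basis $(v_i)$ of $V$ for which $Q=\{\sum_it_iv_i:0\le t_i\le1\}$ lies in $B_{1/2}$. We will attach a dense family of small balls to $Q$. On these balls, the constraint controls the derivative of a network in all directions.

For $z\in Q$ and $\rho,\theta>0$, consider the map
\[
R(x)=z+\psi(\|x-z\|_X)(x-z),\qquad\psi(t)=\min\big\{1,\max\{0,1+\theta\log(t/\rho)\}\big\},
\]
with $\psi(0)=0$. It is $(1+\theta)$-Lipschitz on $X$, because $t\psi'(t)\le\theta$. It maps $Q$ into $Q$ and moves points by at most $\rho$. It is the identity where $\|x-z\|_X\ge\rho$, and it equals $z$ on the closed ball $\{\|x-z\|_X\le\rho e^{-1/\theta}\}$, which we call its core.

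Go through a dense sequence in $Q$, skipping every point that lies in a core already chosen. Around the $k$-th retained point choose such a map $R_k$, with $\rho_k$ so small that $R_k$ is the identity on all earlier cores. We can arrange that $\prod_k(1+\theta_k)\le1+\eta$ and $\sum_k\rho_k\le\eta$. Let $K$ be the union of $Q$ and all cores. Then $K\subset B_1$ is compact and connected, and $Q$ lies in the closure of the interior of $K$.

The maps $R_1\circ\dots\circ R_k$ converge uniformly to a $(1+\eta)$-Lipschitz map $R_\infty$ that moves points by at most $2\eta$. It sends $Q$ and each core into $Q$. Hence $f=(1+\eta)^{-1}A\circ R_\infty$ is well defined and $1$-Lipschitz on $K$, and $\|f-A\|_{\infty,Q}\le C\eta$.

Call $g:K\to Y$ \emph{piecewise $C^1$} if $K$ is a finite union of closed sets $E_j$ on which $g$ agrees with maps $g_j\in C^1(\R^d;\R^n)$. Networks of any depth with our activation functions have this property. Suppose that $g$ is piecewise $C^1$ and $\Lip_K(g)\le L$.

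Let $E_j'$ be the closure of the interior of $E_j$ in $\R^d$. By continuity, $\|Dg_j\|\le L$ on $E_j'$. Since the boundaries of the $E_j$ are nowhere dense, the sets $E_j'$ cover the closure of the interior of $K$, and hence $Q$. For $x\in Q$, put $T(x)=Dg_j(x)$, where $j$ is the least index with $x\in E_j'$. The derivative of a Lipschitz map vanishes almost everywhere on its zero set. Applying this to $(g-g_j)|_Q$, we see that $T(x)|_V$ is the derivative of $g|_Q$ almost everywhere on $Q$, with respect to Lebesgue measure on $V$.

Let $\bar T$ be the average of $T$ over $Q$, so that $\|\bar T\|\le L$. The vector $\bar Tv_i$ is the average of $g(x+v_i)-g(x)$ over the face $t_i=0$. Hence $\|\bar Tv_i-Av_i\|_Y\le2\|g-A\|_{\infty,Q}$. If $\Pi$ is a fixed linear projection onto $V$, then $\bar T+(A-\bar T)\Pi$ extends $A$, and so
\[
L'\le L+C_Q\|g-A\|_{\infty,Q}
\]
with $C_Q$ independent of $\eta$ and $g$. For small $\eta$ this gives $\|g-f\|_{\infty,K}>\eps_0:=(L'-L)/(2C_Q)$.

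It remains to treat finite sets. Let $(x_i)$ be dense in $K$. Suppose that for some $m$ and every $k$ there is a ReLU network in $\NN^m$ that is $L$-Lipschitz and $\eps_0$-close to $f$ on $\{x_1,\dots,x_k\}$. Along a diagonal subsequence, the values at each $x_i$ converge and the activation pattern at each $x_i$ is eventually constant. Sort the points into at most $2^m$ classes according to this pattern. On each class the limit preserves all affine dependencies, so it agrees with an affine map. Its continuous extension to $K$ is therefore piecewise $C^1$, $L$-Lipschitz and $\eps_0$-close to $f$. We have just excluded this, and Theorem \ref{thm:main} follows. \qed

\section{Proof of Theorem \ref{thm:width}}

We write $\gamma=\eps+\delta$. The upper bound is proved in Subsection \ref{sub:upper}. For the lower bound we use a target that is a linear projection on one ball and oscillates on another. On the first ball, the Lipschitz constraint forces the curl of the network to be of size $\gamma$ (Subsection \ref{sub:curl}). The hyperplanes that produce the oscillation also cross the first ball. We separate them by direction (Subsection \ref{sub:filter}) and show that a typical direction needs about $1/(\eps\gamma)$ of them (Subsection \ref{sub:count}).

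\subsection{The upper bound}\label{sub:upper}

By Kirszbraun's theorem we may assume $K=B_1$, and after subtracting a constant $f(0)=0$. Set $f=0$ for $|x|\ge2$ and extend once more. Now $f$ is $1$-Lipschitz on $\R^d$ and supported in $B_2$. The map $f*\kappa_N$ is $1$-Lipschitz and within $C/N$ of $f$.

Apply Lemma \ref{lem:relu} to each coordinate, with $N=\lceil1/(c\eps)\rceil$ and with $c\gamma$ in place of $\delta$, where $c$ is small. We obtain a network $g$ of the asserted width with $\|g-f\|_{\infty,B_1}\le\eps/4$ and $\Lip_{B_1}(g)\le1+\gamma/4$. The network $g/(1+\eps/4)$ is $(1+\delta)$-Lipschitz and $\eps$-close to $f$ on $B_1$.

\subsection{The lower bound: first part}\label{sub:curl}

By scaling we may work on $K=B_{13}$. Put $N=c_0/\eps$, where the small constant $c_0$ is chosen below, and assume that $N$ is large. Write $x=(x_1,x')$ with $x'\in\R^{d-1}$, and let $z=(0,z')=10e_2$. Define
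\[
f(x)=x_1e_1+x_2e_2\ \text{ on }B_3,\qquad
f(x)=\frac{\sin\big(Nx_1+\frac N2|x'-z'|^2\big)}{4N}\,e_2\ \text{ on }z+B_3 .
\]
The two balls have distance $4$, and $f$ is $1$-Lipschitz on their union. We extend it to $K$ by Kirszbraun's theorem.

Let $g\in\NN^m$ satisfy $\Lip_K(g)\le1+\delta$ and $\|g-f\|_{\infty,K}\le\eps$. We may assume $m\le N^{d+1}$, as otherwise the claim holds. A quantity is called \emph{negligible} if it is $O(N^{-j})$ for every $j$, uniformly in $g$, $\delta$ and the variables involved.

For a map $u$ with coordinates $u_i$, write $\curl u=\partial_1u_2-\partial_2u_1$. After merging neurons with the same hyperplane, $\curl g$ agrees almost everywhere on $K$ with a function
\[
q=\alpha_0+\sum_i\alpha_i\mathbf 1_{U_i}.
\]
Here the $U_i$ are at most $m$ half-spaces whose boundaries are distinct and meet the interior of $K$. Since $|q|\le4$ almost everywhere on $K$, the jumps satisfy $|\alpha_i|\le8$ for $i\ge1$. We regard $q$ as a function on $\R^d$, where it is bounded by $CN^{d+1}$.

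\begin{lemma}\label{lem:curl}
We have $\|q\|_{L^2(B_2)}\le C\gamma$.
\end{lemma}

\begin{proof}
Let $v=(1+\delta)(x_1,x_2)-(g_1,g_2)$, so that $|v|\le3\gamma$ on $B_3$. By the Lipschitz constraint, the symmetric part of $A=(\partial_jv_i)_{i,j\le2}$ is positive semidefinite almost everywhere on $B_3$. As $A_{12}-A_{21}=q$, this implies
\[
\det A\ge q^2/4,\qquad|A|\le\tr A+|q| .
\]
Let $0\le\zeta\le1$ be smooth, equal to $1$ on $B_2$ and supported in $B_3$. We use the distributional identity $\det A=\partial_1(v_1\partial_2v_2)-\partial_2(v_1\partial_1v_2)$. Integrating by parts, first in the determinant and then in the trace, gives
\[
\int\zeta^2q^2\le4\int\zeta^2\det A\le C\gamma\int\zeta\,(\tr A+|q|)\le C\gamma^2+C\gamma\Big(\int\zeta^2q^2\Big)^{1/2}.
\]
This proves the lemma.
\end{proof}

\subsection{The lower bound: second part}\label{sub:filter}

Let $I$ be the set of indices $i$ for which $\partial U_i$ is not parallel to $e_1$. Passing to complements where needed, we write $U_i=\{x_1+w_i\cdot x'>b_i\}$ for $i\in I$. Put $s=1/\log N$. Let $p$ be the Gaussian density on $\R^{d-1}$ with mean $z'$ and covariance $s^2\mathrm{Id}$, and let $\Psi(v)=e^{iv\cdot z'-s^2|v|^2/2}$ be its characteristic function. For $w$ in $W=\{w\in\R^{d-1}:|w|\le1/100\}$, define
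\[
q_w=\sum_{i\in I}\alpha_i\,\Psi\big(N(w_i-w)\big)\mathbf 1_{U_i}.
\]
The terms with $|w_i-w|>N^{-1}\log^2N$ have a negligible sum.

For $\beta\in C_c^\infty(\R\setminus\{0\})$, let $T_w^\beta$ be the Fourier multiplier with symbol $\beta(\xi_1)\Psi(N(\xi'/\xi_1-w))$. We write $\beta(D_1)$ for the multiplier with symbol $\beta(\xi_1)$. The kernel of $T_w^\beta$ is a Schwartz function. The operator annihilates bounded functions that do not depend on $x_1$, and it acts on bounded functions of $x_1+w_i\cdot x'$ as $\Psi(N(w_i-w))\beta(D_1)$. Consequently,
\begin{equation}\label{eq:filter}
T_w^\beta q=\beta(D_1)q_w .
\end{equation}
Plancherel's theorem and integration in $w$ give
\begin{equation}\label{eq:planch}
\int_W\|T_w^\beta u\|_{L^2}^2\,dw\le C(sN)^{1-d}\|\beta\|_\infty^2\|u\|_{L^2}^2 .
\end{equation}

We also need to locate the kernel. Let $\beta=\beta_0(\cdot/\ell)$, with $\beta_0$ fixed and $\ell\ge N$. Then $T_w^\beta u(x)=\int u(x+y)k(y)\,dy$, where
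\begin{gather*}
k(y)=\ell\,(\ell/N)^{d-1}\,k_0\big(\ell(y_1+w\cdot y'),\,\ell y'/N\big),\\
k_0(t,v)=\frac1{2\pi}\int\beta_0(\rho)|\rho|^{d-1}p(\rho v)e^{-i\rho t}\,d\rho .
\end{gather*}
Integration by parts in $\rho$ shows that, for every $j$,
\begin{equation}\label{eq:kernel}
|k_0(t,v)|\le C_js^{-C_j}(1+|t|)^{-j}\sup_{\rho\in\operatorname{supp}\beta_0}\exp\Big(-\frac{|\rho v-z'|^2}{4s^2}\Big).
\end{equation}
We use this twice. On $B_1$, the frequencies of $q_w$ far above $N$ are determined by $q$ on the first ball, while those near $N$ are determined by $q$ on the second ball.

Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Set
\[
P_w=\chi\big(D_1/(100N)\big)q_w,\qquad R_w=q_w-P_w .
\]

\begin{lemma}\label{lem:high}
We have $\int_W\int_{B_1}|R_w|^2\,dx\,dw\le C(sN)^{1-d}\gamma^2$.
\end{lemma}

\begin{proof}
Take $\beta_0(\rho)=\chi(\rho/2)-\chi(\rho)$, which is supported in $1\le|\rho|\le4$, and $\ell=100N\,2^\nu$ for $\nu=0,1,\dots$. If $|y|\ge1$, then $|y_1+w\cdot y'|\ge1/2$ or $|y'|\ge1/2$. In the first case, $|t|\ge\ell/2$ in \eqref{eq:kernel}. In the second case, $|v|\ge\ell/(2N)\ge50$ and $|\rho v-z'|\ge|v|/2$. Hence the integrals $\int_{|y|\ge1}|k|$ have a negligible sum over $\nu$.

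Let $\beta$ be a partial sum of the symbols $\beta_0(\cdot/\ell)$, so that $\|\beta\|_\infty\le1$. On $B_1$, the function $T_w^\beta q$ differs negligibly from $T_w^\beta(q\mathbf 1_{B_2})$, uniformly in the partial sum. The latter is bounded by \eqref{eq:planch} and Lemma \ref{lem:curl}. Negligible terms can be absorbed because $\gamma\ge c_0/N$. By \eqref{eq:filter}, $T_w^\beta q$ converges to $R_w$ almost everywhere as the number of terms grows. Fatou's lemma finishes the proof.
\end{proof}

Let $\omega$ be a smooth bump function supported in $[0.99,1.01]$ with $\omega(1)=1$, whose inverse Fourier transform is $O(e^{-c\sqrt{|t|}})$. A rescaled and translated standard mollifier has this property. Put $\beta_*(\rho)=\rho\,\omega(\rho)$ and $T_w=T_w^{\beta_*(\cdot/N)}$. Let $(w,x)$ be uniformly distributed on
\[
\Omega=\{(w,x):w\in W,\ |x'-w|\le s,\ |x_1|\le1/2\},
\]
and set $a=(Ns^2)^{-(d-1)/2}$. The volume of $\Omega$ is a constant multiple of $s^{d-1}$, so
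\begin{equation}\label{eq:vol}
(sN)^{1-d}/\operatorname{vol}(\Omega)\le Ca^2 .
\end{equation}

\begin{lemma}\label{lem:low}
If $c_0$ is small enough, then $|T_wq(x)|\ge ca$ with probability at least $3/4$.
\end{lemma}

\begin{proof}
Let $|y-z|\ge1$. If $|y'-z'|<1/2$, then $|y_1+w\cdot y'|\ge1/2$. Otherwise, $|\rho y'-z'|\ge|y'-z'|/2\ge1/4$ for all $\rho$ in the support of $\beta_*$. By \eqref{eq:kernel}, the integral of $|k|$ outside $z+B_1$ is negligible.

Put $q_*(x)=\frac14\cos(Nx_1+\frac N2|x'-z'|^2)$ and $u=\zeta(\cdot-z)(g-f)$, with $\zeta$ as in Lemma \ref{lem:curl}. Almost everywhere on $z+B_2$ we have $q=q_*+\curl u$. So on $B_1$ the function $T_wq$ differs negligibly from $T_wq_*+T_w\curl u$.

Only the part of $q_*$ with frequency $+N$ in $x_1$ contributes to the first term. If $Z$ is a standard Gaussian vector in $\R^{d-1}$, then for $(w,x)\in\Omega$,
\begin{align*}
|T_wq_*(x)|&=\tfrac18\Big|\mathbb E\exp\big(iNs(x'-w)\cdot Z+\tfrac i2Ns^2|Z|^2\big)\Big|\\
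&=\tfrac18(1+N^2s^4)^{-(d-1)/4}\exp\Big(-\frac{N^2s^2|x'-w|^2}{2(1+N^2s^4)}\Big)\ge ca .
\end{align*}
For the second term, note that $\|u\|_{L^2}\le C\eps$. On the support of the symbol of $T_w$ we have $|\xi|^2\le CN^2(1+|\xi'/\xi_1-w|^2)$. Arguing as for \eqref{eq:planch}, we get
\[
\int_W\|T_w\curl u\|_{L^2}^2\,dw\le C(sN)^{1-d}N^2\eps^2 .
\]
By \eqref{eq:vol}, the mean of $|T_w\curl u(x)|^2$ over $\Omega$ is at most $Cc_0^2a^2$, with $C$ independent of $c_0$. Markov's inequality gives the claim.
\end{proof}

\subsection{The lower bound: third part}\label{sub:count}

Put $h=2N^{-1}\log^4N$. Let $\mu(w,x)$ be the number of $i\in I$ with
\[
|w_i-w|\le N^{-1}\log^2N\qquad\text{and}\qquad|b_i-w_i\cdot x'-x_1|\le h .
\]
The variable $w$ is uniform on $W$, and $x_1$ is uniform and independent of $(w,x')$. Hence the mean of $\mu$ is at most $CmN^{-d}\log^{2d+2}N$. By Lemmas \ref{lem:high} and \ref{lem:low}, \eqref{eq:vol} and Markov's inequality, we can fix $(w,x)\in\Omega$ with
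\begin{equation}\label{eq:good}
|T_wq(x)|\ge ca,\qquad\int_{x_1-h}^{x_1+h}|R_w(t,x')|^2\,dt\le Cha^2\gamma^2,\qquad\mu\le CmN^{-d}\log^{2d+2}N .
\end{equation}

The rest of the argument takes place on one line. Write $P(t)=P_w(t,x')$ and $R(t)=R_w(t,x')$. The spectrum of $P$ lies in $[-200N,200N]$, and $|P'|\le CN^{d+2}$. By \eqref{eq:filter},
\[
T_wq(x)=\frac1{iN}\big(\omega(D_1/N)P'\big)(x_1).
\]
The part of this convolution from outside $[x_1-h/2,x_1+h/2]$ is negligible. Therefore $|P'(t_0)|\ge cNa$ for some $t_0$ in this interval.

To extend this bound to an interval, let $j=2\lceil\log^2N\rceil$ and
\[
\Phi(t)=P'(t)\Big(\frac{\sin N(t-t_0)}{N(t-t_0)}\Big)^{j}.
\]
Since $\Phi(t)$ is negligible for $|t-t_0|\ge2/N$, the maximum of $|\Phi|$ is attained at a point $t_*$ within $2/N$ of $t_0$. Choose $\vartheta$ with $e^{i\vartheta}\Phi(t_*)=|\Phi(t_*)|$. Bernstein's inequality gives $|\Phi'|\le(200+j)N|\Phi(t_*)|$. Thus $\operatorname{Re}(e^{i\vartheta}\Phi)\ge|\Phi(t_*)|/2$ on the interval $J$ of length $1/((200+j)N)$ centered at $t_*$. The second factor of $\Phi$ lies in $[0,1]$, so
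\[
\operatorname{Re}\big(e^{i\vartheta}P'\big)\ge cNa\qquad\text{on }J\subset[x_1-h,x_1+h].
\]

Up to a negligible error, $P+R=q_w(\cdot,x')$ is a step function with at most $\mu$ jumps in $J$. On an interval of length $\ell$ between jumps, the squared $L^2$ distance from $P$ to the constants is at least $(cNa)^2\ell^3/12$. We sum over these intervals, use the convexity of $\ell\mapsto\ell^3$ and compare with \eqref{eq:good}:
\[
\frac{cN^2a^2|J|^3}{(\mu+1)^2}\le Cha^2\gamma^2,\qquad\text{and hence}\qquad\mu+1\ge\frac{c_1}{\gamma\log^5N}
\]
for a constant $c_1>0$. If $\gamma\log^5N\le c_1/2$, then $\mu\ge c_1/(2\gamma\log^5N)$, and \eqref{eq:good} yields
\[
m\ge\frac{cN^d}{\gamma\log^{2d+7}N}.
\]
If $\gamma\log^5N>c_1/2$, the asserted bound follows from \eqref{eq:vc}. The targets used there extend to $B_1$ by Kirszbraun's theorem. This proves Theorem \ref{thm:width}. \qed

\appendix
\section{ReLU approximation of a function and its gradient}

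Fix a radial Schwartz function $\kappa\ge0$ on $\R^d$ with integral $1$ whose Fourier transform is supported in $B_1$. Put $\kappa_N=N^d\kappa(N\,\cdot)$. In this appendix all norms are Euclidean, and constants depend only on $d$.

\begin{lemma}\label{lem:relu}
Let $u:\R^d\to\R$ be $1$-Lipschitz and supported in $B_2$. Let $N\ge2$ be an integer and $1/N\le\delta\le1$. Then there is a one layer ReLU network $g$ of width at most $CN^d\delta^{-1}\sqrt{\log N}$ with
\[
\|g-u*\kappa_N\|_{\infty,B_1}\le C/N,\qquad\Lip_{B_1}(g-u*\kappa_N)\le C\delta .
\]
\end{lemma}

\begin{proof}
\emph{Directions.} Let $d\theta$ be the uniform probability measure on the unit sphere. Fourier inversion in polar coordinates gives $u*\kappa_N(x)=\int U_\theta(\theta\cdot x)\,d\theta$, with the real functions
\[
U_\theta(t)=c_d\int_{-N}^N\hat u(\rho\theta)\,\hat\kappa(\rho e_1/N)\,|\rho|^{d-1}e^{i\rho t}\,d\rho .
\]
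On the sphere, the polynomials of degree at most $30N$ span a space of dimension at most $CN^{d-1}$. By Carath\'eodory's theorem, they are integrated exactly by a rule with at most $CN^{d-1}$ nodes $\theta_j$ and weights $p_j\ge0$ that sum to $1$. By Taylor's formula, this rule integrates $e^{i\theta\cdot y}$ and $\theta e^{i\theta\cdot y}$ with error at most $C2^{-N}$ whenever $|y|\le4N$. Inserting the definition of $\hat u$, we see that
\[
G(x)=\sum_jp_jU_{\theta_j}(\theta_j\cdot x)
\]
is within $CN^{d+1}2^{-N}\le C/N$ of $u*\kappa_N$ in $C^1(B_1)$. In the same way, the rule integrates $|\hat u(\rho\theta)|^2$ with error at most $C2^{-N}$ for $|\rho|\le N$. Plancherel's theorem now gives
\[
\sum_jp_j\|U_{\theta_j}''\|_{L^2(\R)}^2\le CN^{d+1}\int|\xi|^2|\hat u(\xi)|^2\,d\xi+C\le CN^{d+1}.
\]
Split each measure $p_jU''_{\theta_j}(b)\,db$ on $[-1,1]$ into its positive and negative part. On $B_1$, this writes $G$ as an affine function plus at most $CN^{d-1}$ terms
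\[
\pm\int_{-1}^1(\theta\cdot x-b)_+\,d\nu(b),
\]
with non-atomic positive measures $\nu$. By the Cauchy--Schwarz inequality, their masses add up to at most $CN^{(d+1)/2}$.

\emph{Knots.} Put $\tau=\delta(N^{d-1}\log N)^{-1/2}$. For each $\nu$, cut $[-1,1]$ into intervals of length at most $1/N$ and mass at most $\tau$. This can be done with a total of at most
\[
CN^{(d+1)/2}/\tau+CN^d\le CN^d\delta^{-1}\sqrt{\log N}
\]
intervals. On each interval $I=[b_-,b_+]$, first replace $\nu$ by a measure $\nu_I$ of the same mass that consists of $N^d$ equal atoms placed at quantiles. The distribution function of $\nu$ changes by at most $\tau N^{-d}$. So $G$ changes by a function whose uniform norm and Lipschitz constant on $B_1$ are at most $C/N$.

Next draw a point $b$ from the normalization of $\nu_I$, and let $\bar b$ be its mean. Writing $[b]$ for the unit mass at $b$, replace $\nu_I$ by
\[
\nu(I)\Big([b]+\frac{b-\bar b}{b_+-b_-}\big([b_-]-[b_+]\big)\Big).
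\]
We do this independently for all $\nu$ and all $I$ of positive mass. The result is a network $g$ with three neurons per interval and two for the affine part.

The random measure has expectation $\nu_I$, and it has the same mass and first moment as $\nu_I$. The error that it causes is thus centered and vanishes unless $\theta\cdot x\in I$. Its gradient is bounded by $2\tau$ and its value by $2\tau/N$. At a fixed $x$, the total random error $E(x)$ is therefore a sum of at most $CN^{d-1}$ independent centered terms with these bounds.

At most $N^C$ hyperplanes can occur in the construction. They cut $\R^d$ into at most $N^C$ cells, and $\nabla E$ is constant on each cell. By Hoeffding's inequality and a union bound, there is an outcome with
\[
|\nabla E|\le C\tau\sqrt{N^{d-1}\log N}=C\delta
\]
on all cells, and with $|E|\le C\delta/N$ on a fixed $1/N$-net of $B_1$ with at most $CN^d$ points. Then $|E|\le C\delta/N$ on all of $B_1$. Adding the three errors and using $1/N\le\delta\le1$ proves the lemma.
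\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{AA} G.~Alberti and L.~Ambrosio. A geometrical approach to monotone functions in $\R^n$. \emph{Math. Z.}, 230:259--316, 1999.

\bibitem{ACP} G.~Alberti, M.~Cs\"ornyei, and D.~Preiss. Differentiability of Lipschitz functions, structure of null sets, and other problems. In \emph{Proceedings of the International Congress of Mathematicians}, 2010.

\bibitem{anil} C.~Anil, J.~Lucas, and R.~Grosse. Sorting out Lipschitz function approximation. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63):1--17, 2019.

\bibitem{begun} B.~Begun. A remark on almost extensions of Lipschitz functions. \emph{Israel J. Math.}, 109:151--155, 1999.

\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol.~1}. American Mathematical Society, 2000.

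\bibitem{blackwell} D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8, 1956.

\bibitem{eckstein} S.~Eckstein. Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv:2009.13881, 2020.

\bibitem{GK} G.~Godefroy and N.~J. Kalton. Lipschitz-free Banach spaces. \emph{Studia Math.}, 159:121--141, 2003.

\bibitem{HK} R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335, 2024.

\bibitem{kakutani} S.~Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.}, 16:93--97, 1939.

\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22:77--108, 1934.

\bibitem{makovoz} Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85:98--109, 1996.

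\bibitem{MSX} T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem{murari} D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

\bibitem{PS} E.~Perneck\'a and R.~J. Smith. The metric approximation property and Lipschitz-free spaces over subsets of $\R^N$. arXiv:1501.07036, 2015.

\bibitem{petrushev} P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30:155--189, 1998.

\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numer.}, 8:143--195, 1999.

\bibitem{ST} R.~J. Smith and F.~Talimdjioski. Lipschitz-free spaces over manifolds and the metric approximation property. arXiv:2206.04953, 2022.

\bibitem{TJ} N.~Tomczak-Jaegermann. \emph{Banach--Mazur Distances and Finite-Dimensional Operator Ideals}. Longman, 1989.

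\end{thebibliography}

\end{document}
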